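\documentclass[journal]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Theorem}{\textbf{Theorem}}
\newtheorem{Lemma}{\textbf{Lemma}}
\newtheorem{Corollary}{\textbf{Corollary}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Prob}{\mathtt{Prob}}
\newcommand{\FL}{\mathbb{F}_2^L}
\newcommand{\X}{\mathbf{X}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{Exact Conditions for Asymptotically Perfect Secrecy of the AAA Method with Markov or Finite-Energy Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The accumulative, adaptable and additive (AAA) method forms a key as the XOR of shared packets. This paper determines when the equivocation of that key becomes perfect. For independent symmetric Markov bit streams with independent packet misses at Eve, a necessary and sufficient condition is given for all time-varying parameters. The Markov assumption is then replaced by finite energy: given all other packets, each value of a packet has probability at least a fixed positive constant. For every such source and arbitrary memoryless channels to Eve, the equivocation converges and its limit is identified. The limit is perfect under a condition on Eve's channels alone, which is also necessary if each channel has linearly independent output distributions. A sufficient condition is given for stationary ergodic leakage with memory. Finally, the exact exponent and leading constant of convergence are found for the Markov model with constant nondegenerate parameters.
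\end{abstract}

\begin{IEEEkeywords}
Secret-key generation, equivocation, dependent packets, partial leakage, randomness extraction.
\end{IEEEkeywords}

\section{Introduction}
The AAA method \cite{Hua1} lets users derive a secret key from traffic that they already share. They take $L$ bits $\X_i=(X_{1,i},\cdots,X_{L,i})\in\FL$ from packet $i$, and their key at time $n$ is $\K_n=\X_1\oplus\cdots\oplus\X_n$. For independent uniform packets, one miss by Eve makes the key perfectly secret. Eve's misses are also the source of secrecy in \cite{Omar}, \cite{Khandani} and, under computational assumptions, \cite{OMIA}.

Dependent packets were studied by Hua \cite{Hua2}. In his model, bit $l$ keeps its value from packet $i$ to packet $i+1$ with probability $\alpha_{l,i}$, and Eve misses packet $i$ with probability $\mu_i$. Theorem 1 of \cite{Hua2} asserts that the equivocation tends to $L$ whenever $0<\alpha_{l,i}<1$ and $\mu_i>0$. We will see that this is true when $\alpha_{l,i}$, $1-\alpha_{l,i}$ and $\mu_i$ are bounded away from zero, but can fail otherwise. That paper gives no convergence rate, treats partial leakage informally, and regards the evaluation of the equivocation for large $n$ as hard.

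Sums of random variables have been studied without an eavesdropper for independent steps on a finite group \cite{Gor}, for uniformly elliptic inhomogeneous Markov chains \cite{DS}, and for stationary sequences \cite{BdH}. Noisy leakage from the shares of a uniformly random additive sharing is treated in \cite{DDF}, \cite{DFS}. On the negative side, no deterministic function extracts a nearly uniform bit from all sources whose bits are unpredictable from the past \cite{SV}, or even from all the other bits \cite{RVW}.

Section \ref{sec:performance} first replaces the theorem of \cite{Hua2} by a necessary and sufficient condition, valid for all parameters of its model (Theorem \ref{th:markov}). It then considers any fixed source whose packets are uniformly unpredictable from all other packets, observed through any memoryless channels (Theorem \ref{th:general}). No Markov property, stationarity or mixing is assumed. For example, with independent misses and all $\mu_i<1$, the key from every such source becomes perfect exactly when $\sum_i\mu_i=\infty$. Theorem \ref{th:ergodic} allows leakage with memory under stationarity and ergodicity. Section \ref{sec:comparison} finds the exact convergence rate of the Markov model with constant nondegenerate parameters, and compares it with the rate for independent packets.

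\section{Performance of the AAA Method}\label{sec:performance}
Write $E_i$ for what Eve observes of packet $i$, and $\mathcal{E}^n\doteq(E_1,\cdots,E_n)$. The key length $L$ is fixed, and the equivocation is
\begin{equation}
\epsilon_n^{(L)}\doteq\HH(\K_n|\mathcal{E}^n).
\end{equation}
Let $h$ be the binary entropy function. For a bit $K$ with conditional bias $B=\E\{(-1)^K|\mathcal{E}^n\}$, the Taylor series of $h$ at $\frac12$ gives
\begin{equation}\label{eq:series}
1-\HH(K|\mathcal{E}^n)=\sum_{k\geq1}\gamma_k\E B^{2k},\quad
\gamma_k\doteq\frac{1}{2k(2k-1)\ln2}.
\end{equation}
Since $\sum_k\gamma_k=1$,
\begin{equation}\label{eq:bias}
\gamma_1(\E|B|)^2\leq1-\HH(K|\mathcal{E}^n)\leq\E|B|.
\end{equation}

\subsection{Markov Packets}\label{sec:markov}
In the model of \cite{Hua2}, the $L$ bit streams are independent Markov chains. Each $X_{l,1}$ is uniform, and $X_{l,i+1}=X_{l,i}$ with probability $\alpha_{l,i}$, whatever the value of $X_{l,i}$. Eve misses packet $i$ ($E_i=\dag$) with probability $\mu_i$, and otherwise intercepts it ($E_i=\X_i$). The misses are independent of each other and of the packets. We allow all $\alpha_{l,i},\mu_i\in[0,1]$.

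Eve knows the pattern of her misses. Given this pattern, the $L$ streams together with their observations are independent. Hence, with $K_{l,n}$ denoting bit $l$ of $\K_n$,
\begin{equation}\label{eq:split}
\epsilon_n^{(L)}=\sum_{l=1}^L\epsilon_{l,n},\qquad\epsilon_{l,n}\doteq\HH(K_{l,n}|\mathcal{E}^n).
\end{equation}

\subsubsection{Asymptotic Analysis}
Fix $l$ and suppress it where possible. Add a packet $X_0=0$ that is always intercepted, so that $\mu_0=0$ and $\alpha_0=\frac12$. Let $\rho_i\doteq|2\alpha_i-1|$. For $0\leq a\leq b\leq\infty$ with $a$ finite, define
\begin{equation}
p_{a,b}\doteq\prod_{\substack{a\leq i<b\\ i\text{ odd}}}\rho_i,\qquad
q_{a,b}\doteq\prod_{\substack{a\leq i<b\\ i\text{ even}}}\rho_i,
\end{equation}
and $f_{a,b}\doteq\max(p_{a,b},q_{a,b})$. Empty products equal one. Let $N_a$ be the first intercepted index after $a$, with $N_a=\infty$ if there is none, and put
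\begin{align}
\theta_a\doteq\E f_{a,N_a}&=\sum_{a<b<\infty}\mu_{a+1}\cdots\mu_{b-1}(1-\mu_b)f_{a,b}\notag\\
&\quad+f_{a,\infty}\prod_{i>a}\mu_i.
\end{align}
With the convention $1/0=\infty$, define
\begin{equation}\label{eq:Lambda}
\Lambda_l\doteq\sum_{a\geq0:\,\mu_a<1}(1-\mu_a)\frac{1-\theta_a}{\theta_a}.
\end{equation}

\begin{Theorem}\label{th:markov}
In the Markov model with arbitrary $\alpha_{l,i},\mu_i\in[0,1]$, we have $\epsilon_{l,n}\to1$ if and only if $\Lambda_l=\infty$. Hence $\epsilon_n^{(L)}\to L$ if and only if $\Lambda_l=\infty$ for every $l$.
\end{Theorem}
\begin{IEEEproof}
\emph{Step 1: a product formula.} The signs $Z_i\doteq(-1)^{X_i\oplus X_{i+1}}$, $i\geq0$, are independent, and $|\E Z_i|=\rho_i$. Since $(-1)^{X_j}=Z_0\cdots Z_{j-1}$,
\begin{equation}\label{eq:alt}
(-1)^{K_n}=\prod_{0\leq i<n,\ n-i\text{ odd}}Z_i.
\end{equation}
Suppose that the intercepted indices up to time $n$ are $0=a_0<\cdots<a_r\leq n$. Eve's data on this stream are then equivalent to the products of the $Z_i$ over the gaps $[a_{j-1},a_j)$, $1\leq j\leq r$. In each gap she sees $PQ$, where $P$ is the product over the odd indices and $Q$ the product over the even indices. Exactly one of $P$ and $Q$ enters \eqref{eq:alt}.

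For independent signs $P,Q$ with means $p,q$, we have $\Prob(PQ=\pm1)=(1\pm pq)/2$ and $\E\{P|PQ=\pm1\}=(p\pm q)/(1\pm pq)$. The $t$th absolute moment of $\E\{P|PQ\}$ is therefore
\begin{equation}\label{eq:c}
c^{(t)}(p,q)=\sum_{\pm}\frac{1\pm pq}{2}\left|\frac{p\pm q}{1\pm pq}\right|^t,
\end{equation}
where a term of zero weight is omitted. This is symmetric in $p,q$ and depends only on $|p|,|q|$. Put $c^{(t)}_{a,b}\doteq c^{(t)}(p_{a,b},q_{a,b})$, and note that $c^{(1)}_{a,b}=f_{a,b}$.

Let $B_n\doteq\E\{(-1)^{K_n}|\mathcal{E}^n\}$, and let $d_{a,n}$ be the product of $\rho_i$ over $a\leq i<n$ with $n-i$ odd. Distinct gaps are independent, and Eve sees nothing of the $Z_i$ with $i\geq a_r$. Thus
\begin{equation}\label{eq:product}
\E\{|B_n|^t\,|\,\text{pattern}\}=d_{a_r,n}^{\,t}\prod_{j=1}^rc^{(t)}_{a_{j-1},a_j}.
\end{equation}

\emph{Step 2: passage to the limit.} Let $I_a$ be the indicator that packet $a$ is intercepted. Define
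\begin{equation}
F_n\doteq\prod_{a\leq n:\,I_a=1}f_{a,\min(N_a,n)},\qquad
F\doteq\prod_{a:\,I_a=1}f_{a,N_a}.
\end{equation}
Then $F_n$ decreases to $F$. Since $f_{a,b}\leq f_{a,m}f_{m,b}$ for $a\leq m\leq b$, an additional interception cannot decrease $F_n$ or $F$.

Let $D_n$ be the value of \eqref{eq:product} for $t=1$. If $a_r=n$, then $F_n=D_n$. If $a_r<n$, then $f_{a_r,n}=\max(d_{a_r,n},d_{a_r,n-1})$, so $F_n=\max(D_n,D_{n-1})$. Hence
\begin{equation}\label{eq:sandwich}
\E|B_n|\leq\E F_n\leq\E|B_n|+\E|B_{n-1}|.
\end{equation}
By \eqref{eq:bias}, $\epsilon_{l,n}\to1$ if and only if $\E F=0$.

\emph{Step 3: $\E F>0$ implies $\Lambda_l<\infty$.} Let $\mathcal{A}\doteq\{a\geq0:\mu_a<1\}$, and let $\Pi_a$ be the product of $f_{m,N_m}$ over the intercepted $m<a$. Telescoping gives
\begin{equation}
1-F=\sum_aI_a\Pi_a(1-f_{a,N_a}).
\end{equation}
Given $I_a=1$, the variable $\Pi_a$ depends only on the pattern before $a$, and $N_a$ only on the pattern after $a$. With $R_a\doteq\E\{\Pi_a|I_a=1\}$, we obtain
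\begin{equation}\label{eq:tele}
1-\E F=\sum_{a\in\mathcal{A}}(1-\mu_a)R_a(1-\theta_a).
\end{equation}
The monotonicity in Step 2 gives $\E F\leq\E\{F|I_a=1\}\leq R_a\theta_a$ for $a\in\mathcal{A}$. If $\E F>0$, then $\theta_a>0$ and $R_a\geq\E F/\theta_a$. So \eqref{eq:tele} yields $1-\E F\geq\Lambda_l\E F$, and $\Lambda_l$ is finite.

\emph{Step 4: $\Lambda_l<\infty$ implies $\E F>0$.} Suppose that $\Lambda_l<\infty$ and $\E F=0$. Then $\theta_a>0$ on $\mathcal{A}$, and
\begin{equation}
\tau_a\doteq\sum_{b>a}(1-\mu_b)(1-\theta_b)\leq\Lambda_l<\infty.
\end{equation}
Fix $a\in\mathcal{A}$. With positive probability, all indices in $\mathcal{A}\cap[0,a]$ are intercepted. On this event, each factor $f_{m,N_m}$ of $\Pi_a$ takes its largest possible value, which is at least $\theta_m>0$. The event is independent of
\begin{equation}
F^{(a)}\doteq f_{a,N_a}\prod_{b>a:\,I_b=1}f_{b,N_b},
\end{equation}
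and on it $F=\Pi_aF^{(a)}$. Hence $\E F^{(a)}=0$. But $F^{(a)}\geq f_{a,N_a}-\sum_{b>a}I_b(1-f_{b,N_b})$. Taking expectations gives $0<\theta_a\leq\tau_a$ for every $a\in\mathcal{A}$.

In particular, $\mathcal{A}$ has no largest element. For $a<b$ in $\mathcal{A}$ we have $\theta_b\leq\tau_b\leq\tau_a$, and so
\begin{equation}
\sum_{b\in\mathcal{A},\,b>a}(1-\mu_b)\frac{1-\theta_b}{\theta_b}\geq\frac{\tau_a}{\tau_a}=1.
\end{equation}
The tails of the convergent series \eqref{eq:Lambda} thus fail to tend to zero, a contradiction. The last assertion of the theorem follows from \eqref{eq:split}.
\end{IEEEproof}

The criterion takes simpler forms under mild assumptions. Let $t_i\doteq\min(\alpha_i,1-\alpha_i)$, so that $\rho_i=1-2t_i$.

\begin{Corollary}\label{co:simple}
The following hold for each stream $l$.

(a) For all parameters and all $n$,
\begin{equation}
1-\epsilon_{l,n}\leq\exp\Big(-\sum_{i=1}^{n-1}\mu_i\min(t_{i-1},t_i)\Big).
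\end{equation}

(b) Suppose that all $\mu_i<1$, all $t_i>0$, and $t_{i+1}/t_i$ is bounded away from $0$ and $\infty$. Then $\epsilon_{l,n}\to1$ if and only if $\sum_i\mu_it_i=\infty$.

(c) Suppose that $\bar\mu\doteq\sup_i\mu_i<1$. Then $\epsilon_{l,n}\to1$ if and only if
\begin{equation}\label{eq:pairs}
\sum_{0\leq i<j,\ j-i\text{ odd}}\mu_{i+1}\cdots\mu_j\min(t_i,t_j)=\infty.
\end{equation}
\end{Corollary}
\begin{IEEEproof}
(a) Give Eve all packets whose indices have one chosen parity. This does not decrease $F_n$. Each missed $i\leq n-1$ of the other parity now contributes the factor $f_{i-1,i+1}=1-2\min(t_{i-1},t_i)$. So $\E F_n\leq\prod_i(1-2\mu_i\min(t_{i-1},t_i))$, where $i$ runs over that class. Choose the class carrying at least half of the sum, and use \eqref{eq:bias} and \eqref{eq:sandwich}.

For (b) and (c), let $\Lambda'\doteq\E\sum_aI_a(1-f_{a,N_a})=\sum_a(1-\mu_a)(1-\theta_a)$. If $\inf_a\theta_a>0$, then $\Lambda'$ and $\Lambda_l$ are finite together. Also $\theta_a\geq1-\mu_{a+1}$, because $f_{a,a+1}=1$.

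(b) Sufficiency follows from (a). Suppose that $\sum_i\mu_it_i<\infty$. The parity class not containing $a$ gives $1-f_{a,N_a}\leq2\sum_{a<i<N_a}t_i$, and every index in this sum is missed. Thus $\Lambda'\leq2\sum_i\mu_it_i$ and $1-\theta_a\leq2\sum_{i>a}\mu_it_i\to0$. Each $\theta_a$ is positive, so $\inf_a\theta_a>0$ and $\Lambda_l<\infty$.

(c) Here $\theta_a\geq1-\bar\mu$. Let $\Sigma$ be the sum in \eqref{eq:pairs}. For nonnegative numbers, $\min(\sum_ix_i,\sum_jy_j)\leq\sum_{i,j}\min(x_i,y_j)$. Hence $1-f_{a,b}\leq2\sum\min(t_i,t_j)$, summed over the pairs $i<j$ of opposite parity in $[a,b)$. Such a pair lies in a common gap with probability $\mu_{i+1}\cdots\mu_j$, so $\Lambda'\leq2\Sigma$. Conversely, $[i,j+1)$ is itself a gap with probability at least $(1-\bar\mu)^2\mu_{i+1}\cdots\mu_j$, and $1-f_{i,j+1}\geq2\min(t_i,t_j)$. So $\Lambda'\geq2(1-\bar\mu)^2\Sigma$.
\end{IEEEproof}

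\subsubsection{Discussion}
Part (a) proves the conclusion of \cite[Theorem 1]{Hua2}, with an exponential rate, when the $t_i$ and $\mu_i$ are bounded away from zero. Positivity alone is not enough. If $\alpha_i=\frac12$ and $\mu_i=4^{-i}$, then $\epsilon_{l,n}\leq\sum_i\mu_i=\frac13$. If $\alpha_i=1-4^{-i}$ for odd $i$, then \eqref{eq:alt} gives $\Prob(K_n=1)\leq\frac13$ for even $n$, so the key stays imperfect even if Eve misses everything. The argument in \cite{Hua2} also treats the bits as independent given Eve's observations, which in general fails for adjacent missed packets. Formula \eqref{eq:product} replaces that step by the standard device of cutting a Markov chain at its observed positions.

The same formula makes the equivocation easy to compute. Put $R_0^{(t)}=1$. Summing \eqref{eq:product} over patterns gives
\begin{align}
R_b^{(t)}&=\sum_{a=0}^{b-1}(1-\mu_a)R_a^{(t)}\mu_{a+1}\cdots\mu_{b-1}c^{(t)}_{a,b},\\
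\E|B_n|^t&=\sum_{a=0}^{n}(1-\mu_a)R_a^{(t)}\mu_{a+1}\cdots\mu_nd_{a,n}^{\,t}.
\end{align}
With \eqref{eq:series}, this is an exact expression of $\epsilon_{l,n}$ for every $n$. The first $M$ terms of \eqref{eq:series} cost $O(Mn^2)$ arithmetic operations. They give $1-\epsilon_{l,n}$ with relative error at most $\sum_{k>M}\gamma_k/\gamma_1\leq1/(2M)$.

\subsection{General Packets with Partial Leakage to Eve}
Now let the packets have any joint law, with dependence both within and between packets. The source has \emph{finite energy} if there is $\delta>0$ such that, almost surely,
\begin{equation}\label{eq:FE}
\Prob(\X_i=x\,|\,\X_j,\ j\neq i)\geq\delta\quad\text{for all }i\geq1,\ x\in\FL.
\end{equation}
For $L=1$, this is an infinite strong Santha--Vazirani source. Any Markov chain on $\FL$ whose initial and transition probabilities are at least $\eta>0$ satisfies \eqref{eq:FE} with $\delta=\eta^2$. So does any mixture of such chains.

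The leakage is \emph{memoryless} if, given all packets, the $E_i$ are independent and $E_i$ has a density $w_i(\cdot|\X_i)$ with respect to some measure $\nu_i$. The channels $w_i$ may vary with $i$, and their outputs may be discrete or continuous. Define the overlaps
\begin{equation}
\omega_i(x,x')\doteq\int\min\{w_i(e|x),w_i(e|x')\}\,d\nu_i(e)
\end{equation}
and the subspace
\begin{equation}
V\doteq\mathrm{span}\Big\{x\oplus x':\ \sum_i\omega_i(x,x')=\infty\Big\}.
\end{equation}
This subspace does not depend on the law of the packets. Let $\pi:\FL\to\FL/V$ be the quotient map. Let $\hat\X_i$ maximize $w_i(E_i|x)$ over $x$, with ties broken in a fixed order.

\subsubsection{Asymptotic Analysis}
Write $\chi_u(x)\doteq(-1)^{u\cdot x}$. We first prove a lemma that holds for every source. Its idea is that a persistent bias would define a parity of the whole infinite sequence, which cannot be approximated from finitely many packets. This idea is related to the theory of essential values of cocycles \cite{Schmidt}, but no result of that theory is needed.

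\begin{Lemma}\label{le:key}
Let $\X_1,\X_2,\cdots$ have any law, let $\mathcal{Y}$ be any $\sigma$-field, and let $\chi=\chi_u$. Let $\mathcal{G}_{i,k}$ be generated by $\mathcal{Y}$ and all $\X_j$ with $j\notin[i,i+k)$. Put
\begin{align}
b_n&\doteq\E\{\chi(\K_n)|\mathcal{G}_{1,n}\},\\
v_{i,k}&\doteq\mathrm{Var}\{\chi(\X_i\oplus\cdots\oplus\X_{i+k-1})|\mathcal{G}_{i,k}\}.
\end{align}
There is a random variable $g$ with $|g|\leq1$, measurable with respect to $\mathcal{Y}$ and the packets, such that $\E b_n^2\to\E g^2$ and
\begin{equation}\label{eq:key}
\lim_{i\to\infty}\E\{g^2v_{i,k}\}=0\quad\text{for every }k.
\end{equation}
\end{Lemma}
\begin{IEEEproof}
Let $g_n\doteq\chi(\K_n)b_n$. For $m\geq n$, the variable $\chi(\K_n)\chi(\K_m)b_m$ is $\mathcal{G}_{1,n}$-measurable. So $b_n$ may be replaced by $\chi(\K_n)$ in $\E\{g_ng_m\}$, which gives $\E\{g_ng_m\}=\E\{\chi(\K_m)b_m\}=\E b_m^2$. Therefore
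\begin{equation}
\E(g_n-g_m)^2=\E b_n^2-\E b_m^2.
\end{equation}
Thus $\E b_n^2$ is nonincreasing, and $g_n$ converges in mean square to some $g$ with $\E g^2=\lim_n\E b_n^2$.

For $n\geq i+k$, we have $g_n=\chi(\X_i\oplus\cdots\oplus\X_{i+k-1})\zeta$, where $\zeta$ is $\mathcal{G}_{i,k}$-measurable and $\zeta^2=g_n^2$. Hence $\E(g_n-\E\{g_n|\mathcal{G}_{i,k}\})^2=\E\{g_n^2v_{i,k}\}$. Letting $n\to\infty$,
\begin{align}
\E\{g^2v_{i,k}\}&=\E(g-\E\{g|\mathcal{G}_{i,k}\})^2\notag\\
&\leq\E(g-\E\{g|\mathcal{Y},\X_1,\cdots,\X_{i-1}\})^2.
\end{align}
The right side tends to zero by martingale convergence.
\end{IEEEproof}

We also need a consequence of Fourier inversion, valid for any subspace $V$ with quotient map $\pi$ and any $\sigma$-fields $\mathcal{F}_n$. If $\E\{\chi_u(\K_n)|\mathcal{F}_n\}\to0$ in probability for all $u\notin V^\perp$, then
\begin{equation}\label{eq:fourier}
\HH(\K_n|\mathcal{F}_n)=\dim V+\HH(\pi\K_n|\mathcal{F}_n)+o(1).
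\end{equation}
Indeed, averaging the conditional law of $\K_n$ over translations by $V$ removes exactly these Fourier coefficients. The averaged law is uniform on each coset of $V$ and has the same coset probabilities. So \eqref{eq:fourier} follows because entropy is bounded and uniformly continuous on the probability simplex.

\begin{Theorem}\label{th:general}
Assume finite energy and memoryless leakage.

(a) The sum $\Delta\doteq\bigoplus_{i\geq1}\pi(\X_i\oplus\hat\X_i)$ almost surely has finitely many nonzero terms, and
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\epsilon_n^{(L)}=\dim V+\HH(\Delta|E_1,E_2,\cdots).
\end{equation}
In particular, $\epsilon_n^{(L)}\to L$ if $V=\FL$.

(b) If for each $i$ the $2^L$ output distributions of $w_i$ are linearly independent, then $\epsilon_n^{(L)}\to L$ if and only if $V=\FL$.

(c) Without the assumption in (b),
\begin{equation}
\lim_{m\to\infty}\lim_{n\to\infty}\HH(\K_n|\mathcal{E}^n,\X_1,\cdots,\X_m)=\dim V.
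\end{equation}
So the key is asymptotically perfect under every disclosure of finitely many packets if and only if $V=\FL$.
\end{Theorem}
\begin{IEEEproof}
\emph{Step 1: reduction to erasures.} Fix $u\notin V^\perp$ and let $\chi=\chi_u$. By the definition of $V$, there are $x,x'$ with $\chi(x)\neq\chi(x')$ whose overlaps $\omega_i\doteq\omega_i(x,x')$ have an infinite sum. We simulate the channels from erasures, by a two-input version of the coupling used in \cite{DDF}.

Let $J$ contain each $i$ with probability $\omega_i$, independently over $i$ and independently of the packets. By the Borel--Cantelli lemma, $J$ is almost surely infinite. Put $Y_i=\dag$ if $i\in J$ and $\X_i\in\{x,x'\}$, and $Y_i=\X_i$ otherwise. Let $m_i\doteq\min\{w_i(\cdot|x),w_i(\cdot|x')\}$. Using fresh randomness, draw $E_i$ from the density
\begin{equation}
\begin{cases}
m_i/\omega_i,&Y_i=\dag,\\
(w_i(\cdot|Y_i)-m_i)/(1-\omega_i),&Y_i\in\{x,x'\},\\
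w_i(\cdot|Y_i),&\text{otherwise}.
\end{cases}
\end{equation}
A case with zero denominator has probability zero. This construction reproduces the joint law of the packets and the observations, and makes them conditionally independent given $(J,Y)$, where $Y=(Y_i)_{i\geq1}$. By Jensen's inequality, the mean square of $\E\{\chi(\K_n)|\mathcal{E}^n\}$ is at most that of $\E\{\chi(\K_n)|J,Y\}$.

\emph{Step 2: the bias vanishes.} Fix an infinite value of $J$. The law of the packets is unchanged, and each $Y_i$ is now a function of $\X_i$. Apply Lemma \ref{le:key} with $\mathcal{Y}=\sigma(Y)$.

For $i\in J$, let $\beta,\beta'\geq\delta$ be the conditional probabilities of $\X_i=x$ and $\X_i=x'$ given all other packets. The $\sigma$-field $\mathcal{G}_{i,1}$ is generated by those packets and $Y_i$. So $v_{i,1}=4\beta\beta'/(\beta+\beta')^2$ when $Y_i=\dag$, and $v_{i,1}=0$ otherwise. Hence
\begin{equation}
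\E\{v_{i,1}|\X_j,\ j\neq i\}=\frac{4\beta\beta'}{\beta+\beta'}\geq2\delta.
\end{equation}
Here $g$ is a function of the packets, so $G_i\doteq\E\{g^2|\X_1,\cdots,\X_{i-1}\}$ converges to $g^2$ in mean. As $i\to\infty$ within $J$,
\begin{equation}
\E\{g^2v_{i,1}\}\geq\E\{G_iv_{i,1}\}-\E|g^2-G_i|\geq2\delta\,\E g^2-o(1).
\end{equation}
By \eqref{eq:key}, $g=0$. Thus $b_n$, and hence $\E\{\chi(\K_n)|Y\}=\E\{b_n|Y\}$, tends to zero in mean square. Averaging over $J$ by bounded convergence and using Step 1, we get $\E\{\chi(\K_n)|\mathcal{E}^n\}\to0$ in mean square. So \eqref{eq:fourier} holds with $\mathcal{F}_n=\sigma(\mathcal{E}^n)$.

\emph{Step 3: proof of (a).} For any inputs $y,y'$, we have $w_i(e|y)\leq w_i(e|y')$ at each output $e$ decoded as $y'$. So $\Prob(\hat\X_i=y'|\X_i=y)\leq\omega_i(y,y')$, and
\begin{equation}\label{eq:ML}
\sum_i\Prob(\X_i\oplus\hat\X_i\notin V)\leq\sum_{y\oplus y'\notin V}\sum_i\omega_i(y,y')<\infty.
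\end{equation}
Hence $\Delta$ is almost surely a finite sum, and its partial sums $\Delta_n$ satisfy $\Prob(\Delta_n\neq\Delta)\to0$. The variables $\pi\K_n$ and $\Delta_n$ differ by a function of $\mathcal{E}^n$, so $\HH(\pi\K_n|\mathcal{E}^n)=\HH(\Delta_n|\mathcal{E}^n)$. By martingale convergence, the conditional law of $\Delta_n$ given $\mathcal{E}^n$ converges in mean to that of $\Delta$ given $E_1,E_2,\cdots$. Now \eqref{eq:fourier} gives \eqref{eq:limit}.

\emph{Step 4: proof of (b).} Suppose that $V\neq\FL$. Take $0\neq u\in V^\perp$ and let $\chi=\chi_u$. By \eqref{eq:ML}, choose $m$ with $\sum_{i>m}\Prob(\X_i\oplus\hat\X_i\notin V)\leq\frac14$.

The map $\psi\mapsto(\int\psi\,w_i(\cdot|y)\,d\nu_i)_{y\in\FL}$ from bounded functions to $\mathbb{R}^{2^L}$ is onto. Otherwise a nonzero vector orthogonal to its range would be a linear relation among the output distributions. So there are bounded $\psi_i$ with $\E\{\psi_i(E_i)|\X_i\}=\chi(\X_i)$. For $n>m$, put
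\begin{equation}
T_n\doteq\prod_{i\leq m}\psi_i(E_i)\prod_{m<i\leq n}\chi(\hat\X_i).
\end{equation}
This is a function of $\mathcal{E}^n$, and $|T_n|\leq T$ for a constant $T$ independent of $n$. Conditioning on the packets gives
\begin{equation}
\E\{\chi(\K_n)T_n\}=\E\prod_{m<i\leq n}\chi(\X_i\oplus\hat\X_i)\geq\tfrac12.
\end{equation}
Hence $\E|\E\{\chi(\K_n)|\mathcal{E}^n\}|\geq1/(2T)$. Since $\epsilon_n^{(L)}\leq L-1+\HH(u\cdot\K_n|\mathcal{E}^n)$, inequality \eqref{eq:bias} gives $\epsilon_n^{(L)}\leq L-\gamma_1/(4T^2)$ for all $n>m$.

\emph{Step 5: proof of (c).} Apply (a) with the first $m$ channels also revealing their inputs. The subspace $V$ is unchanged, and $\Delta$ becomes $\Delta\oplus\Delta_m$. The entropy of this variable tends to zero as $m\to\infty$.
\end{IEEEproof}

Under stationarity and ergodicity, Lemma \ref{le:key} applies without finite energy and without any restriction on the memory of the leakage.

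\begin{Theorem}\label{th:ergodic}
Let $(\X_i,E_i)_{i\in\mathbb{Z}}$ be stationary and ergodic. Let $\mathcal{O}_n$ be generated by all $E_j$ and by the $\X_j$ with $j\notin[1,n]$. Let $U$ be the subspace of those $u$ for which $\HH(u\cdot\K_k|\mathcal{O}_k)=0$ for every $k$. Then
\begin{equation}
\liminf_{n\to\infty}\epsilon_n^{(L)}\geq\lim_{n\to\infty}\HH(\K_n|\mathcal{O}_n)=L-\dim U.
\end{equation}
In particular, $\epsilon_n^{(L)}\to L$ if for each $u\neq0$ there is $k$ with $\HH(u\cdot\K_k|\mathcal{O}_k)>0$.
\end{Theorem}
\begin{IEEEproof}
Take $u\notin U$. Apply Lemma \ref{le:key} with $\mathcal{Y}$ generated by all $E_j$ and by the $\X_j$ with $j\leq0$, so that $\mathcal{G}_{1,n}=\mathcal{O}_n$. For some $k$ we have $\E v_{1,k}>0$, and $v_{i,k}$ is a time shift of $v_{1,k}$. By the ergodic theorem,
\begin{equation}
\frac1N\sum_{i=1}^N\E\{g^2v_{i,k}\}\to\E g^2\cdot\E v_{1,k}.
\end{equation}
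By \eqref{eq:key}, $g=0$, and so $b_n\to0$ in mean square. Now use \eqref{eq:fourier} with $U^\perp$ in place of $V$. The class of $\K_n$ modulo $U^\perp$ is determined by $\mathcal{O}_n$, which gives the equality. The inequality holds because $\mathcal{O}_n$ includes $\mathcal{E}^n$.
\end{IEEEproof}

\subsubsection{Discussion}
Theorem \ref{th:general} has the following consequences for every finite-energy source.
\begin{itemize}
\item For independent misses, $\omega_i(x,x')=\mu_i$ when $x\neq x'$. So $\sum_i\mu_i=\infty$ is sufficient for $\epsilon_n^{(L)}\to L$, and it is necessary if all $\mu_i<1$.
\item Suppose that Eve receives every bit of packet $i$ through an independent binary symmetric channel with crossover probability $\eta_i<\frac12$. The overlap of distinct inputs is at most $2\eta_i$, with equality when they differ in one bit. So $\epsilon_n^{(L)}\to L$ if and only if $\sum_i\eta_i=\infty$.
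\item In \cite[Section II-C]{Hua2}, Eve learns $\X_i$ modulo the column space of a matrix $\mathbf{A}_i$ that she knows. Then $V$ is the span of the column spaces that occur infinitely often. Suppose that the matrices are independent of the packets, with any dependence among themselves. Conditioning on them shows that $\epsilon_n^{(L)}\to L$ if this span is almost surely $\FL$. Bursty packet loss is a special case.
\end{itemize}

The extra assumption in Theorem \ref{th:general}(b) cannot simply be dropped. One independent uniform packet that is surely missed makes the key perfect, even if all others are intercepted.

Three examples show the limits of \eqref{eq:FE}. In each, $L=1$ and Eve observes nothing.

First, conditioning only on the past is not enough. Let the $\K_n$ be independent with $\Prob(\K_n=1)=\frac13$, and put $\X_n=\K_n\oplus\K_{n-1}$ with $\K_0=0$. Each value of $\X_n$ has probability at least $\frac13$ given the past, but $\epsilon_n^{(1)}=h(\frac13)$.

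Second, $\delta$ cannot be replaced by any sequence $\delta_i\to0$ with $\delta_i\leq\frac14$. Divide time into consecutive finite blocks so that $\delta_i\leq4^{-k}$ on block $k\geq1$. Make the blocks independent. Let block $k$ have odd parity with probability $4^{-k}$ and be uniform given its parity. Then \eqref{eq:FE} holds with $\delta_i$ in place of $\delta$, but $\Prob(\K_n=1)\leq\frac13$ at the end of every block.

Third, \eqref{eq:FE} implies no rate of convergence. Adapting the sources of \cite{RVW}, take any $n_1<n_2<\cdots$, and give the packets the density $1+\sum_{k\geq1}2^{-k-1}(-1)^{\K_{n_k}}$ with respect to fair coin tosses. The density lies in $[\frac12,\frac32]$, so \eqref{eq:FE} holds with $\delta=\frac14$. The bias at time $n_k$ is $2^{-k-1}$, however fast $n_k$ grows. This also explains why Theorem \ref{th:general} is consistent with \cite{RVW}: the XOR converges for each fixed source, but not uniformly over sources.

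\section{Comparison with Independent Packets}\label{sec:comparison}
We return to the model of section \ref{sec:markov}, with $\alpha_{l,i}=\alpha$ and $\mu_i=\mu$ for all $i\geq1$. For independent packets ($\alpha=\frac12$), it is known that $L-\epsilon_n^{(L)}=L(1-\mu)^n$ \cite{Hua1}.

\subsection{Using correlated packets}
Let $s\doteq(2\alpha-1)^2$, and define
\begin{align}
c_j&\doteq\frac{s^{\lfloor j/2\rfloor}+s^{\lceil j/2\rceil}-2s^j}{1-s^j},\\
C(z)&\doteq(1-\mu)\sum_{j\geq1}\mu^{j-1}c_jz^j,\\
A(z)&\doteq\sum_{j\geq0}\mu^js^{\lceil j/2\rceil}z^j=\frac{1+\mu sz}{1-\mu^2sz^2}.
\end{align}

\begin{Theorem}\label{th:rate}
Let $0<\mu<1$, $0<\alpha<1$ and $\alpha\neq\frac12$. Then $C(z)=1$ has a unique root $z_0$ in $(1,1/(\mu\sqrt s))$, and for some $\kappa\in(0,1)$,
\begin{equation}
L-\epsilon_n^{(L)}=\frac{L(1-\mu)A(z_0)^2}{(2\ln2)\,C'(z_0)}\,z_0^{-n}\big(1+O(\kappa^n)\big).
\end{equation}
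\end{Theorem}
\begin{IEEEproof}
By \eqref{eq:c}, $c^{(2)}(p,q)=(p^2+q^2-2p^2q^2)/(1-p^2q^2)$. Hence, for $a\geq1$, we have $c^{(2)}_{a,a+j}=c_j$ and $d_{a,a+j}^2=s^{\lceil j/2\rceil}$. Since $\rho_0=0$, we also have $c^{(2)}_{0,j+1}=s^{\lceil j/2\rceil}$, while $d_{0,n}^2$ is $s^{n/2}$ for even $n$ and zero for odd $n$. Summing \eqref{eq:product} over all patterns, with $B_0=1$, gives
\begin{equation}\label{eq:gf}
\sum_{n\geq0}z^n\E B_n^2=\frac{1}{1-\mu^2sz^2}+\frac{(1-\mu)zA(z)^2}{1-C(z)}.
\end{equation}
The first term comes from the pattern in which all $n$ packets are missed.

Jensen's inequality and the formula for $c_j$ give $s^{\lfloor j/2\rfloor}\leq c_j\leq2s^{\lfloor j/2\rfloor}/(1-s)$. So $C$ has radius of convergence $1/(\mu\sqrt s)$ and diverges there. Also $C(1)<1$, because all $c_j\leq1$ and $c_2=2s/(1+s)<1$. This gives the root $z_0$. All $c_j$ are positive, so $z_0$ is a simple root and is the only root in $|z|\leq z_0$. Thus \eqref{eq:gf} is analytic in a slightly larger disk except for a simple pole at $z_0$. Subtracting the pole and using Cauchy's estimate,
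\begin{equation}
\E B_n^2=\frac{(1-\mu)A(z_0)^2}{C'(z_0)}z_0^{-n}+O(z_1^{-n})
\end{equation}
for some $z_1>z_0$.

The generating function of $\E B_n^4$ has the same structure as \eqref{eq:gf}, and each of its constituent series has coefficients no larger than before. Let $C_4$ be the series that replaces $C$. For a gap of length two, the absolute bias in \eqref{eq:c} takes the value $2\sqrt s/(1+s)\in(0,1)$ with positive probability. So the coefficient of $z^2$ in $C_4$ is strictly smaller than in $C$, and $C_4(z_0)<1$. This generating function therefore converges at some $z_2>z_0$, and $\E B_n^4=O(z_2^{-n})$.

Finally, \eqref{eq:series} gives $0\leq1-\epsilon_{l,n}-\gamma_1\E B_n^2\leq\E B_n^4$. The theorem follows from \eqref{eq:split}.
\end{IEEEproof}

\subsection{Comparison between the two rates}
Since $c_1=1$, we have $C(z)>(1-\mu)z$ for $z>0$, and so $1/z_0>1-\mu$. Every correlation covered by Theorem \ref{th:rate} thus strictly lowers the exponent, while convergence remains exponential. For example, $\mu=0.1$ and $\alpha=0.9$ give $1/z_0\approx0.979$, against $0.9$ for independent packets. To reach the same very small value of $L-\epsilon_n^{(L)}$, the users then need about five times as many packets.

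\section{Conclusion}
In the symmetric Markov model with independent misses, the AAA key becomes perfect exactly when the series \eqref{eq:Lambda} diverges for every bit stream, and the convergence rate has been determined for constant nondegenerate parameters. For finite-energy packets with memoryless leakage, the condition $V=\FL$ on Eve's channels is sufficient. It is necessary for channels with linearly independent output distributions, and for all channels if the key must survive the disclosure of any finite set of packets. Finite energy alone gives no convergence rate, so a guarantee at a prescribed $n$ requires further knowledge of the source, such as a Markov model.

\end{document}
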